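# On the Maximum Rate of Networked Computation of Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources in an undirected capacitated network generate symbols from a finite field, and sinks require polynomials of these symbols. Vyavahare, Limaye, Diwan and Manjunath studied the maximum rate of computation when a computation schema is prescribed. We study the maximum over all schemas and all interactive block codes. We assume that the polynomials have degree at most $D$, and that either the characteristic exceeds $D$ or the polynomials are affine in each of $D$ groups that partition the variables.

We assign to each cut the rank of a block of a Hessian matrix and prove an approximate max-flow min-cut theorem. On tree networks, the computing capacity equals the minimum ratio of cut capacity to rank, up to a factor depending only on $D$. On arbitrary networks with $n$ nodes the factor is $O_D(\log n)$. These factors do not depend on the field size or the number of variables. Our codes make no errors, while our converse allows vanishing error on independent uniform sources.

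For fixed $D$, the capacity can be approximated within these factors in randomized polynomial time. Over sufficiently large fields, the algorithm also constructs schemas whose embeddings achieve the guarantee.

**Index Terms:** In-network computation, maximum computation rate, max-flow min-cut theorem, Hessian rank, communication complexity.

## I. Introduction

Many network applications require a low-degree polynomial of distributed data, such as a correlation, a Fourier transform or a product of matrices. The usual approach writes the function as a directed acyclic graph (DAG) of operations, called a *schema*, and embeds this graph in the network. The resulting rate can depend heavily on the schema.

**Example 1.** Consider a path with $\kappa$ nodes whose links carry one symbol per second. Node $i$ generates $x_i$, and the last node requires $f=\sum_{i<j}x_ix_j$. Suppose the schema has one multiplication for each pair. Every pair must then meet at a node, so all sources on one side of the middle link must cross it. The rate is at most $1/\lfloor\kappa/2\rfloor$. A second schema passes along the running sum and the running value of $f$. It achieves rate $1/2$.

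Here the better schema is easy to guess. For an arbitrary polynomial, how can one find a good schema, and how can one certify that no other schema or code does much better?

### A. Maximum Rate Computation

Giridhar and Kumar [3] studied the rate of computing symmetric functions in sensor networks. Kannan and Viswanath [4] came within logarithmic factors of cut bounds for classes of symmetric functions in undirected networks. Kowshik and Kumar [5] obtained exact results for sum-threshold functions on trees. Appuswamy et al. [6] developed cut bounds for directed acyclic networks, and Chattopadhyay et al. [7] proved topology-dependent bounds for specific functions.

Work on general functions has taken the schema as given. Shah et al. [2] solved the rate problem for tree schemas. Vyavahare et al. [1] treated DAG schemas. They expressed the best routing-computing rate as a packing linear program, called CALP. They showed that it is solvable in polynomial time on two nodes and MAX SNP-hard on three, and they approximated a restricted version. As Example 1 shows, even an exact solution of CALP can be far from the capacity of the function.

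### B. Relating Max Rate to Hessian Rank

We consider polynomials of degree at most $D$ over a finite field. We require that the characteristic exceeds $D$, or that the polynomials are affine in each of $D$ groups that partition the variables. The second case includes multilinear maps over $\mathbb F_2$, such as matrix products.

For these functions, we determine the capacity within $O_D(1)$ on trees and within $O_D(\log n)$ on all undirected networks (Theorem 1). The demand across a cut is the rank of a block of a Hessian. For two nodes, the theorem says that amortized communication complexity is linear in this rank, even over a fixed small field.

Abelson [8] introduced the mixed Hessian rank as a lower bound for two parties exchanging smooth real messages. Related bounds appear in [9]–[11]. Those arguments restrict the form of the messages, so they do not cover arbitrary block codes. The bound also need not be achievable. Luo and Tsitsiklis [12] showed that a root of a polynomial can require arbitrarily many smooth messages although its Hessian rank is bounded.

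Our proof has two main parts. The first constructs one schema that comes within $O_D(1)$ of the Hessian rank on *all links of a tree simultaneously*, over a large enough extension field (Theorem 2). The second is an entropy form of Bézout's inequality, which gives a converse against arbitrary codes (Theorem 3).

Several ingredients come from earlier work. Lemma 1 is a truncated form of the classical integrability of the kernel of a mixed Hessian [13]. Our messages are nonlinear analogues of cross decompositions of tensors [14]. Truncated power series are used as in Strassen's elimination of divisions [15]. Cohen and Moshkovitz [16] differentiated rank factorizations to decompose tensors. The passage to small fields uses the packing maps of [17], [18], and the passage to general networks uses Räcke's trees [19].

### C. Approximation Algorithms

The ranks can be computed from any arithmetic circuit for the function. For fixed $D$, this gives a randomized polynomial time approximation of the capacity for the polynomials above. When the field is large enough, the algorithm also outputs the schemas and their embeddings (Corollary 1).

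## II. Notations and Problem Definition

The network $\mathcal N=(V,E)$ is a connected undirected graph with $n\ge2$ nodes. Link $e$ carries $c(e)>0$ symbols of $\mathbb F_q$ per unit time, shared between its two directions. For $S\subseteq V$, let $c(S)$ be the total capacity of the links leaving $S$.

Each source variable $x_1,\dots,x_\kappa$ is generated at one node. Each polynomial $f_1,\dots,f_m\in\mathbb F_q[x]$ is required at one node, called its sink. A node may hold many sources and sinks. Write $f=(f_1,\dots,f_m)$ and $M=\kappa+m$.

**Definition 1 (Admissible function).** For $D\ge1$, the function $f$ is *$D$-admissible* if one of the following holds.

- **(A)** Every $f_j$ has degree at most $D$, and the characteristic of $\mathbb F_q$ exceeds $D$.
- **(B)** The sources can be partitioned into $D$ groups so that every $f_j$ has total degree at most one in the variables of each group.

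### A. Schemas and Embeddings

The schemas we construct are arithmetic circuits in which each vertex produces one field symbol. A *restricted embedding* [1] assigns every vertex to one network node and every edge to a path between the assigned nodes. Inputs are placed at their sources and outputs at their sinks. The load on a link is the number of vertices whose values cross it.

### B. Communication and Computation Model

A *code* of block length $K$ acts on $K$ realizations of the sources. It consists of a fixed finite sequence of transmissions. Each transmission sends one symbol over a link, and this symbol is an arbitrary function of the sender's sources and earlier receptions. At the end, each sink estimates its $K$ required values.

If link $e$ is used $N_e$ times, the rate is $\min_e Kc(e)/N_e$, as in [1]. The *error* is the expected fraction of realizations on which some sink is wrong, when all source symbols are independent and uniform.

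**Definition 2 (Capacity).** The capacity $C$ is the supremum of the rates attainable with arbitrarily small error. The zero-error capacity $C_0$ is the supremum of the rates of codes that are correct on every input.

Time sharing among embeddings of any schemas for $f$ gives a zero-error code. Also $C_0\le C$.

### C. The Hessian Cut Bound

Introduce a variable $u_j$ located at the sink of $f_j$. Put $z=(x,u)$ and
$$F(z)=\sum_{j=1}^m u_jf_j(x).$$

**Definition 3 (Cut rank).** For $S\subseteq V$, let $H_S$ be the matrix of formal derivatives $\partial^2F/\partial z_i\partial z_j$, with $z_i$ located in $S$ and $z_j$ outside $S$. Let $\rho(S)$ be its rank over the rational function field $\mathbb F_q(z)$. Define
$$\Phi=\min_{S:\rho(S)>0}\frac{c(S)}{\rho(S)}.$$

These ranks do not change when the field is extended. We assume that some rank is positive. Otherwise the construction below needs no communication.

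**Example 2.** In Example 1, let $S$ be a proper initial segment of the path. All entries in the source columns of $H_S$ equal $u_1$, and there is one further column, for $u_1$. Hence $\rho(S)\le2$. For multiple unicast, where $f_j=x_j$, the rank $\rho(S)$ is the number of source–sink pairs separated by $S$.

## III. Capacity of Polynomial Computation

**Theorem 1.** *For every $D$ there is a constant $a_D$ with the following property. For every finite field, every network and every $D$-admissible $f$,*
$$\frac{\Phi}{a_D\log n}\le C_0\le C\le a_D\Phi.$$
*If the network is a tree, the factor $\log n$ can be omitted. Under condition (A), one can take $a_D=O(D^2\log 2D)$.*

**Proof Outline:**

1. Over a sufficiently large field, we construct a schema for any tree whose load on each link is proportional to the cut rank.
2. We extend this construction to small fields and arbitrary networks.
3. We show that every code sends a constant fraction of $\rho(S)$ symbols per realization across each cut $S$.

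The proofs of Lemmas 1–3 are in the Appendix.

### A. Step 1 of the proof

Let $\mathbb F$ be a finite extension of $\mathbb F_q$. Let $T$ be a tree on whose nodes the variables $z$ are placed. Call $z^0=(x^0,u^0)\in\mathbb F^M$ *regular* if $H_S(z^0)$ has rank $\rho(S)$ for the cut $S$ of every link of $T$.

The links induce fewer than $2M$ distinct nontrivial bipartitions of the variables. Choose a largest nonzero minor for each. Each minor has order at most $M/2$ and entries of degree less than $D$, so their product has degree less than $DM^2$. By the Schwartz–Zippel lemma, at least half of all points are regular when
$$|\mathbb F|\ge2DM^2. \tag{1}$$

Put $(d,\delta)=(1,D)$ under (A) and $(d,\delta)=(D,1)$ under (B). In both cases the sources form $d$ groups, every $f_j$ has degree at most $\delta$ in each group, and $\delta$ is less than the characteristic. Define
$$R=\mathbb F[t_1,\dots,t_d]/(t_1^{\delta+1},\dots,t_d^{\delta+1}),\qquad \mathfrak m=(t_1,\dots,t_d).$$
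Then $\mathfrak m^{D+1}=0$. The dimension $\ell$ of $\mathfrak m$ over $\mathbb F$ is $D$ under (A) and $2^D-1$ under (B).

**Theorem 2.** *Suppose that $f$ is $D$-admissible and $\mathbb F^M$ contains a regular point for $T$. Then $f$ has a schema over $\mathbb F$ with a restricted embedding on $T$ that sends at most $\ell\rho(S)$ symbols in each direction over every link, where $S$ is the cut of that link.*

The idea is to replace the true data on each side of a link by substitute data supported on only $\rho(S)$ coordinates. The next lemma tells us when such a replacement preserves the derivatives on the other side. We write $\nabla_I$ for the vector of derivatives in the variables indexed by $I$.

**Lemma 1 (Exchange).** *Let $G(x,y)$ be a polynomial over $\mathbb F$ whose mixed Hessian $H=\partial^2G/\partial x\,\partial y$ has rank $\rho$ over $\mathbb F(x,y)$. Suppose that its $\rho\times\rho$ submatrix $H_{IJ}$ is invertible at the origin. Let $a,a',b,b'$ have entries in $\mathfrak m$. If*
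$$\nabla_JG(a',b)=\nabla_JG(a,b)\quad\text{and}\quad\nabla_IG(a,b')=\nabla_IG(a,b),$$
*then $\nabla_yG(a',b')=\nabla_yG(a,b')$.*

*Proof of Theorem 2.* Put $G(z)=F(z^0+z)$. Given an input $x$, define $\zeta\in\mathfrak m^M$ as follows. Its entry at a source $x_i$ of group $g$ is $t_g(x_i-x_i^0)$. Its entries at the variables $u_j$ are zero. Every node knows its own entries of $\zeta$.

The derivative $(\partial G/\partial u_j)(\zeta)$ is $f_j$ evaluated at the values $x_i^0+t_g(x_i-x_i^0)$. This polynomial has degree at most $\delta$ in each $t_g$, so nothing is lost by working in $R$. The sum of its coefficients is $f_j(x)$. It therefore suffices for every node to learn the derivatives of $G$ at $\zeta$ in its own variables.

*The messages.* For adjacent nodes $v,w$, let $S_{vw}$ be the set of variables on the side of $v$. By regularity, we can choose $I_{vw}\subseteq S_{vw}$ and $I_{wv}\subseteq S_{wv}$, each of size equal to the cut rank, such that the corresponding block of $\nabla^2G(0)$ is invertible.

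The message $a_{vw}$ from $v$ to $w$ is a vector indexed by $S_{vw}$. Its entries lie in $\mathfrak m$ and vanish outside $I_{vw}$. It thus consists of $\ell|I_{vw}|$ field symbols.

Define the *view* $\zeta^v\in\mathfrak m^M$ of $v$ to agree with $\zeta$ on the variables at $v$, and with $a_{wv}$ on $S_{wv}$ for every neighbor $w$. We require, for every ordered adjacent pair,
$$\nabla_{I_{wv}}G(a_{vw},a_{wv})=\nabla_{I_{wv}}G(\zeta^v). \tag{2}$$
Here a pair of vectors on complementary sets of variables denotes the combined vector.

*The schedule.* We solve (2) one total degree in $t$ at a time, for $k=1,\dots,D$. All arguments lie in $\mathfrak m$. Hence the nonlinear terms of $\nabla G$ contribute to degree $k$ only through parts of the arguments of degree less than $k$.

The constant terms on the two sides of (2) cancel. So do the terms linear in $a_{wv}$, because this vector occupies the same coordinates on both sides. The remaining linear term on the left is an invertible constant matrix applied to the entries of $a_{vw}$ in $I_{vw}$.

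Consequently, the degree-$k$ part of (2) determines the degree-$k$ part of $a_{vw}$ as a polynomial in:

- the inputs at $v$;
- the parts of lower degree of the messages sent or received by $v$;
- the degree-$k$ parts of $a_{w'v}$ for neighbors $w'\ne w$.

For each $k$, process the pairs $(v,w)$ in increasing order of the number of tree nodes on the side of $v$. All the listed data are then available when needed. This defines an arithmetic circuit and a restricted embedding with the stated loads.

*Correctness.* We prove, by induction in the same order, that
$$\nabla_{I_{wv}}G(\zeta|_{S_{vw}},a_{wv})=\nabla_{I_{wv}}G(a_{vw},a_{wv}). \tag{3}$$

Fix $v$ and neighbors $w_1,\dots,w_h$ such that (3) holds for each pair $(w_i,v)$. Starting from $\zeta^v$, replace the vectors $a_{w_iv}$ by the true vectors $\zeta|_{S_{w_iv}}$, one at a time. We claim that the $i$th replacement preserves all first derivatives of $G$ in variables outside $S_{w_iv}$.

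Suppose this holds for the earlier replacements. Put
$$a=a_{w_iv},\quad a'=\zeta|_{S_{w_iv}},\quad b=a_{vw_i},\quad I=I_{w_iv},\quad J=I_{vw_i},$$
and write the current vector as $(a,b')$. The variables in $I$ lie outside all previously replaced branches. Therefore
$$\nabla_IG(a,b')=\nabla_IG(\zeta^v)=\nabla_IG(a,b),$$
where the last equality is (2) for $(v,w_i)$. Equation (3) for $(w_i,v)$ gives $\nabla_JG(a',b)=\nabla_JG(a,b)$. Lemma 1 now proves the claim.

Apply the claim to all neighbors of $v$ except $w$. The resulting vector is $(\zeta|_{S_{vw}},a_{wv})$, and its derivatives in $I_{wv}$ equal those at $\zeta^v$. Together with (2), this proves (3) for $(v,w)$. When $v$ is a leaf, no replacement is needed, which starts the induction.

Finally, apply the claim to all neighbors of $v$. The resulting vector is $\zeta$. Thus the derivatives in the variables at $v$ agree at $\zeta^v$ and at $\zeta$. Node $v$ knows $\zeta^v$, so it can compute its outputs. ∎

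### B. Step 2 of the proof

The field $\mathbb F_q$ may contain no regular point. We therefore pack many realizations into one realization over an extension field. The following lemma is a form of the reverse multiplication-friendly embeddings of [17], [18].

**Lemma 2 (Packing).** *There is an absolute constant $c_0$ with the following property. For all $q$ and $D$, there are arbitrarily large $K$, an integer $h$ with $K\le h\le c_0DK$, and $\mathbb F_q$-linear maps $\phi:\mathbb F_q^K\to\mathbb F_{q^h}$ and $\psi:\mathbb F_{q^h}\to\mathbb F_q^K$ such that*
$$\psi\big(g(\phi(X_1),\dots,\phi(X_\kappa))\big)=\big(g(X_1(k),\dots,X_\kappa(k))\big)_{k=1}^K$$
*for all $X_i\in\mathbb F_q^K$ and all $g\in\mathbb F_q[x]$ of degree at most $D$.*

Choose $K$ so large that $\mathbb F_{q^h}$ satisfies (1). The sources apply $\phi$, the nodes run Theorem 2 over $\mathbb F_{q^h}$, and the sinks apply $\psi$. Each extension-field symbol is sent as $h$ symbols of $\mathbb F_q$.

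On any tree, we thus have a zero-error code with load at most $b\rho(S)$ per realization on the link with cut $S$. Here
$$b=\begin{cases}2\ell&\text{if }q\ge2DM^2,\\ 2c_0D\ell&\text{otherwise.}\end{cases} \tag{4}$$
If $\mathcal N$ is a tree, this gives $C_0\ge\Phi/b$.

For general networks we use Räcke's theorem [19]. A *decomposition tree* is a tree with leaf set $V$, together with a map of its nodes to $V$ that fixes the leaves. Each tree link $e'$ is mapped to a network path $P_{e'}$ between the images of its ends. Let $S_{e'}\subseteq V$ be the leaves on one side of $e'$. The theorem constructs, in polynomial time, decomposition trees $T_i$ and nonnegative weights $\theta_i$ summing to one such that
$$\sum_i\theta_i\sum_{e'\in T_i:\,e\in P_{e'}}c(S_{e'})\le\beta\,c(e)\quad\text{for all }e\in E, \tag{5}$$
where $\beta=O(\log n)$.

Let $\Phi'$ be the minimum of $c(S)/\rho(S)$ over the cuts of positive rank in these trees. Then $\Phi'\ge\Phi$. Run the code for $T_i$ on a fraction $\theta_i$ of the realizations, forwarding messages along the paths $P_{e'}$. Since $\rho(S_{e'})\le c(S_{e'})/\Phi'$, inequality (5) bounds the load per realization on $e$ by $b\beta c(e)/\Phi'$. Hence
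$$C_0\ge\frac{\Phi'}{b\beta}\ge\frac{\Phi}{b\beta}. \tag{6}$$

### C. Step 3 of the proof

**Theorem 3.** *If every $f_j$ has degree at most $D$ and $q>D$, then $C\le\Phi/\gamma$, where*
$$\gamma=\Big(1-\frac{D-1}{q}\Big)\log_q\frac qD.$$

We measure entropy, denoted $\operatorname{Ent}$, in base $q$, and put $\lambda=\log_q(q/D)$. For $A\subseteq\mathbb F_q^N$ and $x\in A$, define
$$k_A(x)=\dim\{\nabla g(x):\ g\in\mathbb F_q[x_1,\dots,x_N],\ \deg g\le D,\ g|_A=0\}.$$
This is the number of constraints of degree at most $D$ on $A$ that are independent to first order at $x$. Each such constraint costs entropy.

**Lemma 3.** *If $q>D$ and the random vector $X$ takes values in $A\subseteq\mathbb F_q^N$, then*
$$N-\operatorname{Ent}(X)\ge\lambda\,\mathbb E\,k_A(X).$$

*Proof of Theorem 3.* Fix a cut $S$ with $\rho=\rho(S)>0$. Write $x$ for the sources in $S$ and $y$ for the other sources. Let $r(x,y,u)$ be the rank of $H_S$ at the point $(x,y,u)$.

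*The average rank.* Take a nonzero $\rho\times\rho$ minor of $H_S$. Its degree is at most $\rho(D-1)$. At a point of rank $r$, it vanishes with multiplicity at least $\rho-r$, because constant row operations make that many rows vanish there.

The multiplicities of a nonzero polynomial of degree $s$ at the points of $\mathbb F_q^M$ sum to at most $sq^{M-1}$ [21]. Thus, at a uniform point,
$$\mathbb E\,r\ge\rho\Big(1-\frac{D-1}{q}\Big). \tag{7}$$

*Rectangles.* Call a product set $A\times B$ *decodable* if, on this set, each output required in $S$ depends only on $x$, and each other output depends only on $y$. We claim that then
$$r(x,y,u)\le k_A(x)+k_B(y) \tag{8}$$
for all $(x,y)\in A\times B$ and all $u$.

Let $P$ be the common kernel of the gradients defining $k_A(x)$. Define $Q$ similarly for $k_B(y)$. Take $\xi\in P$ and $\eta\in Q$.

Suppose $f_j$ is required outside $S$. For every $y'\in B$, the polynomial $f_j(\cdot,y')$ is constant on $A$, so $\partial_\xi f_j(x,y')=0$. The polynomial $y'\mapsto\partial_\xi f_j(x,y')$ therefore vanishes on $B$. It follows that $\partial_\eta\partial_\xi f_j(x,y)=0$. Symmetrically, if $f_j$ is required in $S$, both $\partial_\eta f_j$ and $\partial_\xi\partial_\eta f_j$ vanish at $(x,y)$.

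Extend $P$ and $Q$ by all the $u$-directions on their respective sides. The identities just proved, and the linearity of $F$ in $u$, show that the bilinear form $H_S(x,y,u)$ vanishes on the product of these spaces. Its rank is at most the sum of their codimensions. This proves (8).

*Product distributions.* For a product distribution $\mu$ of $(X,Y)$, and an independent uniform $u$, put
$$\Delta(\mu)=\kappa-\operatorname{Ent}(X,Y)-\lambda\,\mathbb E\,r(X,Y,u).$$
Let $\operatorname{err}(\mu)$ be the least probability of error in guessing the outputs required in $S$ from $X$, plus the corresponding probability for the other outputs and $Y$.

If $\operatorname{err}(\mu)=0$, the support of $\mu$ is decodable. Lemma 3 and (8) then give $\Delta(\mu)\ge0$. Both functions are continuous on the compact set of product distributions. Hence, for every $\nu>0$, there is a constant $L\ge0$ such that
$$\Delta(\mu)\ge-\nu-L\operatorname{err}(\mu)\quad\text{for all such }\mu. \tag{9}$$
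The constant $L$ does not depend on any code.

*Block codes.* We finish with a standard single-letter argument; see, for example, [22]. Consider a code with block length $K$, rate $R_0$ and error at most $\varepsilon$. Let $(X_k,Y_k)$ be the $k$th realization, and let $\Pi$ be the sequence of symbols crossing the cut.

The inputs consistent with a value of $\Pi$ form a product set. Thus $X^K$ and $Y^K$ are independent given $\Pi$. They remain independent given
$$W_k=(\Pi,X_1,Y_1,\dots,X_{k-1},Y_{k-1}).$$
Let $\mu_k$ be the conditional distribution of $(X_k,Y_k)$ given $W_k$.

The estimates made in $S$ are functions of $(X^K,\Pi)$. Given $(W_k,X_k)$, they are independent of $Y_k$, so they cannot beat the best guess based on $(W_k,X_k)$. The same holds on the other side. Therefore $\frac1K\sum_k\mathbb E\operatorname{err}(\mu_k)\le2\varepsilon$.

The chain rule, (9) and (7) now give
$$\frac{c(S)}{R_0}\ge\frac{\operatorname{Ent}(\Pi)}K=\frac1K\sum_{k=1}^K\big(\kappa-\operatorname{Ent}(X_k,Y_k\mid W_k)\big)\ge\gamma\rho-\nu-2L\varepsilon.$$
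Letting $\varepsilon\to0$ and then $\nu\to0$ yields $C\le c(S)/(\gamma\rho)$. Minimize over $S$. ∎

*Completion of the proof of Theorem 1.* Step 2 gives the lower bounds. Under (A), we have $q\ge D+1$ and hence
$$\gamma\ge\frac{2}{(D+1)^2\ln(D+1)}.$$
Theorem 3 gives the upper bound. Together with (4), it also gives the stated estimate of $a_D$.

Under (B), the field may be too small for Theorem 3. Choose the least $h\ge1$ with $q^h\ge D^2$. Over $\mathbb F_{q^h}$, Theorem 3 holds with $\gamma\ge3/8$. We show that a code over $\mathbb F_q$ yields a code over this field.

Take a basis $\omega_1,\dots,\omega_h$ of the extension and put $\omega_0=1-\sum_{i\ge1}\omega_i$. For each source symbol $X\in\mathbb F_{q^h}$, draw an independent uniform $Y_0\in\mathbb F_q$. There is then a unique representation
$$X=\sum_{i=0}^h\omega_iY_i,\qquad Y_i\in\mathbb F_q,$$
and $(Y_0,\dots,Y_h)$ is uniform when $X$ is uniform.

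Since $\sum_i\omega_i=1$ and $f$ is affine in each group, its value is a fixed linear combination of $(h+1)^D$ values at points over $\mathbb F_q$. Each point is obtained by choosing one index $i$ for each group, and each is uniformly distributed.

Run the given code separately for each choice of indices. This multiplies its link usage and its error by at most $(h+1)^D$. The symbols $Y_0$ can be fixed without increasing the error. Regarding every transmitted symbol as an element of $\mathbb F_{q^h}$, we conclude that
$$C\le\tfrac83(h+1)^D\Phi.$$
As $h\le1+2\log_2D$, this factor is bounded in terms of $D$ alone. ∎

**Remark 1.** The lower bound for general networks must lose a factor that grows with $n$. Cao [20, Theorem 2.1] constructs arbitrarily large undirected multiple-unicast networks with cut bound one and zero-error capacity $O(1/\sqrt{\log n})$. By Example 2, these are instances with $D=1$. Hence $\log n$ in Theorem 1 cannot be replaced by $o(\sqrt{\log n})$.

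## IV. Approximate Algorithms

**Corollary 1.** *Fix $D$. Suppose we are given a network with rational capacities and an arithmetic circuit for a $D$-admissible $f$, together with the groups in case (B). A randomized polynomial time algorithm does the following with high probability.*

1. *It approximates both $C$ and $C_0$ within $O_D(\log n)$, and within $O_D(1)$ on trees.*
2. *If $q\ge2DM^2$, it also outputs schemas, restricted embeddings and time-sharing weights whose total rate is within the same factor of $C$.*

*Proof.* Compute the trees in (5), or use the network itself if it is a tree. They have polynomially many cuts. Differentiating the circuit allows us to evaluate the Hessian of $F$ in polynomial time. At a random point of a sufficiently large extension field, all the required blocks have their generic ranks with high probability.

This gives $\Phi'$. By (6) and Theorem 1,
$$\frac{\Phi'}{b\beta}\le C_0\le C\le a_D\Phi',$$
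where $\beta=1$ for a tree network. This proves the first part.

If $q\ge2DM^2$, repeated sampling finds a regular point in $\mathbb F_q^M$ for each tree. Gaussian elimination gives the sets $I_{vw}$.

To compute the degree-$k$ part of $a_{vw}$, evaluate the right side of (2) minus the left side, with the parts of $a_{vw}$ and $a_{wv}$ of degree at least $k$ set to zero. Then multiply the degree-$k$ part of the result by a constant inverse matrix. Each operation in $R$ takes $O(\ell^2)$ field operations, so the schemas have polynomial size. Step 2 supplies their embeddings and weights. ∎

Table I summarizes the achievable rates. The last two rows use block coding.

**Table I: Zero-error rates for admissible functions**

| Condition | Field size | Tree network | Arbitrary network |
|---|---|---|---|
| (A) | $q\ge2DM^2$ | $\Phi/(2D)$ | $\Omega(\Phi/(D\log n))$ |
| (B) | $q\ge2DM^2$ | $\Phi/2^{D+1}$ | $\Omega(\Phi/(2^D\log n))$ |
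| (A) | any | $\Omega(\Phi/D^2)$ | $\Omega(\Phi/(D^2\log n))$ |
| (B) | any | $\Omega(\Phi/(D2^D))$ | $\Omega(\Phi/(D2^D\log n))$ |

## V. Discussion

For admissible polynomials of bounded degree, one Hessian matrix determines the capacity of every undirected network up to a logarithmic factor. Over large fields, routing and computing come within this factor of every code, provided that the schemas are chosen for the network.

Admissibility cannot simply be dropped. In characteristic $p$, the polynomial $\sum_i x_i^py_i^p$ has all cut ranks zero, yet computing it is equivalent to computing an inner product. In particular, our theorem does not cover all low-degree Boolean polynomials. It would be interesting to find a cut function that does.

Two quantitative questions also remain. We do not know whether the dependence on $D$ is necessary for polynomials over fields of large characteristic. For fixed $D$, the worst ratio $\Phi/C_0$ lies between orders $\sqrt{\log n}$ and $\log n$, and we have not determined it.

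## Appendix: Proofs of the Lemmas of Section III

### A. Proof of Lemma 1

We use the following form of Hensel's lemma. Let $g(w;\pi)$ be a square polynomial system in $w$, with parameters $\pi$. Suppose that $g(0;0)=0$ and that $A=(\partial g/\partial w)(0;0)$ is invertible. If the entries of $\pi$ lie in a nilpotent ideal of a commutative $\mathbb F$-algebra, the system has a unique solution with entries in that ideal. Indeed, the map $w\mapsto w-A^{-1}g(w;\pi)$ sends vectors congruent modulo the $k$th power of the ideal to vectors congruent modulo its $(k+1)$st power.

*Two interpolations.* Introduce parameters $r=(r_1,\dots,r_d)$ and $s=(s_1,\dots,s_d)$. Let $\Lambda\subseteq R[r,s]$ be the $\mathbb F$-algebra generated by all $t_i$, $r_it_i$ and $s_it_i$. These elements generate a nilpotent ideal $\mathfrak n$ of $\Lambda$.

The algebra $\Lambda$ is closed under differentiation in $r$ and $s$. Each of its elements has degree at most $\delta$ in every $r_i$ and $s_i$. Since $\delta$ is less than the characteristic, an element whose $r$-derivatives all vanish is independent of $r$. The same holds for $s$.

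Define a vector $\alpha(r)$ with entries in $\mathfrak n$ as follows. Outside $I$, its coordinates are those of
$$a+(a'-a)(r_1t_1,\dots,r_dt_d),$$
where the second term is obtained by substituting $r_it_i$ for $t_i$. Its coordinates in $I$ are given by Hensel's lemma applied to
$$\nabla_JG(\alpha,b)=\nabla_JG(a,b).$$
Uniqueness and the first hypothesis give $\alpha(\mathbf0)=a$ and $\alpha(\mathbf1)=a'$. In the same way, construct $\beta(s)$ with
$$\nabla_IG(a,\beta)=\nabla_IG(a,b),\qquad\beta(\mathbf0)=b,\quad\beta(\mathbf1)=b'.$$

Put $\xi^i=\partial\alpha/\partial r_i$ and $\eta^j=\partial\beta/\partial s_j$. All their entries lie in $\mathfrak mR[r,s]$. Evaluating $H$ at $(\alpha,\beta)$, define
$$P^i=\partial_{r_i}\nabla_yG(\alpha,\beta)=H^{\mathsf T}\xi^i,\qquad Q^j=\partial_{s_j}\nabla_xG(\alpha,\beta)=H\eta^j.$$
We will show that these vectors vanish.

*Using the rank.* Since $H$ has rank $\rho$, we have the identity of rational matrices
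$$H=H_{\bullet J}H_{IJ}^{-1}H_{I\bullet}, \tag{10}$$
where a bullet denotes all rows or all columns. This identity and its derivatives can be evaluated at $(\alpha,\beta)$, because $\det H_{IJ}$ is there a nonzero constant plus a nilpotent element.

At $s=\mathbf0$, the definition of $\alpha$ gives $P^i_J=0$, and (10) then gives $P^i=0$. Similarly, $Q^j=0$ at $r=\mathbf0$.

Differentiating (10) in any variable $z$ of $G$ gives
$$(\xi^i)^{\mathsf T}(\partial_zH)\eta^j=(\xi^i)^{\mathsf T}\partial_z(H_{\bullet J}H_{IJ}^{-1})\,Q^j_I+(P^i_J)^{\mathsf T}H_{IJ}^{-1}(\partial_zH_{I\bullet})\,\eta^j. \tag{11}$$
Third derivatives are symmetric. Thus the left side is the $z$-coordinate of $\partial_{s_j}P^i$ when $z$ is a $y$-variable. It is the $z$-coordinate of $\partial_{r_i}Q^j$ when $z$ is an $x$-variable.

*Induction on degree.* Suppose that no $P^i$ or $Q^j$ has a term of total $t$-degree less than $k$. This is vacuous for $k=0$. Each term on the right of (11) has an additional factor from $\xi^i$ or $\eta^j$, so it has $t$-degree at least $k+1$.

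The degree-$k$ part of $P^i$ therefore has zero $s$-derivatives and is independent of $s$. It vanishes at $s=\mathbf0$, so it is zero. The same argument applies to $Q^j$. By induction, all $P^i$ and $Q^j$ vanish.

Hence $\nabla_yG(\alpha,\beta)$ is independent of $r$. Set $s=\mathbf1$ and compare $r=\mathbf0$ with $r=\mathbf1$. ∎

### B. Proof of Lemma 2

We use two facts about smooth projective geometrically irreducible curves. By Serre's theorem [23], there is an absolute constant $c_1>0$ such that every $\mathbb F_q$ has curves of arbitrarily large genus $g_0$ with more than $c_1g_0+1$ rational points. Also, a curve of genus $g_0$ has a place of every degree at least $4g_0+3$ [24, Section 5.2].

Take such a curve. Put $K=\lceil c_1g_0\rceil$ and choose distinct rational points $P_0,\dots,P_K$. Put $s=K+2g_0$ and choose a place $Q$ of degree $h=Ds+4g_0+3$. Then $K\le h\le c_0DK$ for an absolute constant $c_0$.

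Let $\mathcal L(j)$ be the space of functions with a pole of order at most $j$ at $P_0$ and no other pole. By Riemann–Roch, evaluation at $P_1,\dots,P_K$ maps $\mathcal L(s)$ onto $\mathbb F_q^K$. Define $\phi$ by applying a linear right inverse of this map and then evaluating at $Q$.

Evaluation at $Q$ is injective on $\mathcal L(Ds)$, since $h>Ds$. Define $\psi$ by applying a linear left inverse of this injection and then evaluating at $P_1,\dots,P_K$.

A polynomial of degree at most $D$ in elements of $\mathcal L(s)$ lies in $\mathcal L(Ds)$. Evaluation respects sums and products, so the required identity follows. ∎

### C. Proof of Lemma 3

For an integer $k\ge0$, put $A_k=\{x\in A:k_A(x)\ge k\}$. We first prove
$$|A_k|\le16\,q^N(D/q)^k. \tag{12}$$
We may assume that $k\ge1$ and that $A_k$ is nonempty.

Choose $g_1,\dots,g_k$ independently and uniformly from the space of polynomials of degree at most $D$ that vanish on $A$. Independently choose uniform vectors $v_1,\dots,v_k\in\mathbb F_q^N$.

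Fix $x\in A_k$. The gradients $\nabla g_i(x)$ are independent uniform elements of a space of dimension at least $k$. They are linearly independent with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Given this event, the matrix $(\nabla g_i(x)\cdot v_j)_{i,j}$ is uniform, and is invertible with probability greater than $1/4$.

Some choice therefore makes this matrix invertible at $|A_k|/16$ or more points of $A_k$. For this choice the $v_j$ are linearly independent. On each of the $q^{N-k}$ cosets of their span, these points are nonsingular common zeros of $k$ polynomials of degree at most $D$ in $k$ variables. Such zeros are isolated over the algebraic closure, and Bézout's inequality allows at most $D^k$ of them. This proves (12).

Now apply (12) to the product $A^K\subseteq\mathbb F_q^{NK}$. Polynomials involving only one block show that
$$k_{A^K}(x^1,\dots,x^K)\ge\sum_{i=1}^Kk_A(x^i).$$
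Fix $\varepsilon>0$. For large $K$, there are at least $q^{K(\operatorname{Ent}(X)-\varepsilon)}$ typical sequences for which the right side is at least $K(\mathbb E\,k_A(X)-\varepsilon)$. By (12),
$$\operatorname{Ent}(X)-\varepsilon\le N-\lambda\big(\mathbb E\,k_A(X)-\varepsilon\big)+\frac{\log_q16}{K}.$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎
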